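# The Weighted Bootstrap and the Arellano–Bond Specification Test in Long Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the null distribution of the two-step Arellano–Bond specification statistic, and of its weighted bootstrap analog, when the number of moments $d=(T-1)(T-2)/2$ may be any fraction $\kappa<1$ of the number of individuals $n$. In a homoskedastic panel the statistic, centered at $d$ and divided by $\sqrt{2d}$, is asymptotically $N(2\kappa(1-\kappa),\,1-\kappa)$. The nonzero mean is present even for Gaussian errors, and no choice of weights reproduces it. As a result, the weighted bootstrap is consistent if and only if $T=o(\sqrt n)$. A correction computed from the leverages restores consistency over the whole range and allows for heteroskedasticity across individuals.

## 1 Introduction

Pouzo (2014) shows that the weighted bootstrap approximates the law of GMM specification statistics when the number of moments satisfies $d^4/n\to0$. One of his motivating examples is the dynamic panel of Arellano and Bond (1991), in which $T$ periods generate $(T-1)(T-2)/2$ moments. There his rate becomes $T=o(n^{1/8})$, and he observes that five periods would already call for about 1300 individuals.

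In this paper we ask how long the panel can really be, and what the bootstrap misses when it is longer. Let $\hat J$ be the two-step statistic and $\hat J^*$ its bootstrap version with Rademacher weights. For a homoskedastic panel with $T\to\infty$ and $d/n\to\kappa\in[0,1)$, we show that
$$
\frac{\hat J-d}{\sqrt{2d}}\Rightarrow N\big(2\kappa(1-\kappa),\,1-\kappa\big),\qquad \frac{\hat J^*-d}{\sqrt{2d}}\Rightarrow N(0,\,1-\kappa).
$$
The exact threshold is therefore $T=o(n^{1/2})$. Beyond it, the limiting size of a nominal 5% bootstrap test can reach 19%. The missing mean depends neither on the autoregressive parameter nor on the law of the errors. It arises because any three periods contribute three moments whose product is essentially a square, which makes the moment vector skewed. In Section 4 we estimate this mean and obtain a test with correct asymptotic size for every $\kappa<1$.

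To prove these results we establish a central limit theorem, with an explicit skewness term, for self-normalized quadratic forms in vectors with dependent coordinates. We then compute the skewness of the panel moments and show that estimating the parameter has a negligible effect.

The distortion of this test under "instrument proliferation" is well documented by simulation; see Bowsher (2002) and Roodman (2009). We are not aware of an earlier derivation of its limit law. Alvarez and Arellano (2003) study the one-step estimator for large $T$. General theory for specification tests with an estimated optimal weighting matrix uses restrictions of the type $d^3/n\to0$ (Donald, Imbens and Newey, 2003; Newey and Windmeijer, 2009). Fang and Koike (2024) greatly relax the dimension restrictions for bootstrapping quadratic forms, but with a nonrandom weighting matrix.

For $d$ proportional to $n$, Anatolyev and Gospodinov (2011) treat homoskedastic instrumental variables regression. Pan and Zhou (2011) and Li, Pan and Zhou (2026) treat Hotelling's statistic with independent coordinates. The closest work is Boot and Ligtenberg (2025), who obtain a centered normal limit for the continuous updating criterion when the moment vector has the same law as its negative. In a dynamic panel they secure this symmetry by keeping about $T/3$ selected moments. Our variance formula agrees with theirs. The full set of Arellano–Bond moments has neither independent coordinates nor symmetry, and we show that the centered limit is false for it.

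**Organization of the Paper.** The model is set out in Section 2 and the main theorem in Section 3. Section 4 constructs the corrected test, and Section 5 evaluates the size distortions. Section 6 proves the main theorem and Section 7 concludes. Intermediate results are proved in the appendix.

**Notation.** A prime denotes transposition. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$. We write $Y=O_*(a_n)$ if $\||Y|\|_r\le C_ra_n$ for every $r<\infty$, uniformly in any indices of $Y$. Such bounds multiply and are preserved by conditional expectation. $\mathbf P^*$ and $E^*$ condition on the data, and $\Phi$ is the standard normal cdf.

## 2 Preliminaries

We observe $y_{i1},\dots,y_{iT}$ for $i=1,\dots,n$, where
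$$
y_{it}=\theta_0y_{i,t-1}+\alpha_i+\varepsilon_{it},\qquad t=2,\dots,T.
$$
The moment vector $g_i(\theta)\in\mathbb R^d$ has entries $y_{is}(\Delta y_{it}-\theta\Delta y_{i,t-1})$ for $3\le t\le T$ and $1\le s\le t-2$. From now on $\kappa\equiv d/n$.

**Assumption 2.1.**

(i) $\theta_0\in(-1,1)$ is fixed. The vectors $(\alpha_i,y_{i1},\varepsilon_{i2},\dots,\varepsilon_{iT})$ are independent across $i$ and distributed as $\sqrt{v_i}\,(\alpha,y_1,\varepsilon_2,\dots,\varepsilon_T)$, for unknown constants $v_i=v_{i,n}\in[c,C]$.

(ii) The $\varepsilon_t$ are i.i.d. with mean zero and variance one, and are independent of $(\alpha,y_1)$. The laws of $\varepsilon_t$ and $(\alpha,y_1)$ are fixed and have moments of all orders, and $Ey_1^2>0$.

(iii) $T\to\infty$ and $\limsup\kappa<1$.

Let $\Theta\subseteq\mathbb R$ be a closed set containing $\theta_0$, and let $\tilde\theta$ be any estimator with
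$$
\tilde\theta-\theta_0=O_P((nT)^{-1/2}).\tag{1}
$$
The two-step specification statistic is
$$
\hat J\equiv\inf_{\theta\in\Theta}\Big(\sum_ig_i(\theta)\Big)'\hat A^{-1}\Big(\sum_ig_i(\theta)\Big),\qquad \hat A\equiv\sum_ig_i(\tilde\theta)g_i(\tilde\theta)'.
$$

### 2.1 Discussion of Assumption 2.1

The errors may be skewed. The initial condition need not be stationary and may depend on the individual effect. The constants $v_i$ allow individuals to differ in scale. Part (iii) is close to necessary, since $\hat A$ is singular when $d>n$. The usual first step satisfies (1).

**Lemma 2.1.** *Under Assumption 2.1, the one-step Arellano–Bond estimator satisfies (1).*

*Proof.* See Appendix C. ∎

### 2.2 The Bootstrap Weights

**Assumption 2.2.** The weights $\omega_1,\dots,\omega_n$ are i.i.d. from a fixed law and independent of the data, with $E\omega_1=0$, $E\omega_1^2=1$ and $E\omega_1^6<\infty$.

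Following Pouzo (2014, Section 4), we define $\hat J^*$ by replacing $\sum_ig_i(\theta)$ with $\sum_i\omega_ig_i(\theta)$ in $\hat J$. The matrix $\hat A$ is kept, and the criterion is minimized again.

## 3 The Main Result

Define $\tau>0$ and $p_1,\dots,p_n$ by
$$
p_i=\frac{v_i^2\tau}{1+v_i^2\tau},\qquad\sum_ip_i=d.
$$
Then $\tau\asymp p_i\asymp\kappa$ and $p_i\le1-c$. With $\phi(p)\equiv p^{3/2}(1-p)^{1/2}$, let
$$
\mu_n\equiv\frac{2(T-3)}{d^2}\Big(\sum_i\phi(p_i)\Big)^2,\qquad \sigma_n^2\equiv2\sum_ip_i(1-p_i),\tag{2}
$$
and let $\sigma_n^{*2}\equiv\sigma_n^2+(E\omega_1^4-1)\sum_ip_i^2$. If the $v_i$ are all equal, then $p_i=\kappa$, $\mu_n=2(T-3)\kappa(1-\kappa)$ and $\sigma_n^2=2d(1-\kappa)$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2 and (1):*

*(i)* $(\hat J-d-\mu_n)/\sigma_n\Rightarrow N(0,1)$.

*(ii)* $\sup_x|\mathbf P^*((\hat J^*-d)/\sigma_n^*\le x)-\Phi(x)|=o_P(1)$.

*(iii) Whatever the law of the weights,*
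$$
\sup_x|\mathbf P^*(\hat J^*\le x)-\mathbf P(\hat J\le x)|=o_P(1)\quad\Longleftrightarrow\quad T^2/n\to0.
$$
*The same condition is necessary and sufficient for the $\chi^2_{d-1}$ approximation.*

### 3.1 Comments and discussion

**Heuristics.** Up to $O(T)$ directions, the moments span the same space as the products $\varepsilon_s\varepsilon_t$, $s<t$. These products are uncorrelated, but for distinct periods $r,s,t$,
$$
E[(\varepsilon_r\varepsilon_s)(\varepsilon_s\varepsilon_t)(\varepsilon_t\varepsilon_r)]=1.
$$
The array of third moments therefore has squared norm close to $T^3$. The same triangles distinguish Wishart matrices from Wigner matrices in Bubeck, Ding, Eldan and Rácz (2016).

Third moments correlate the sample average with the weighting matrix. This raises the mean of the statistic by an amount of order $T^3/n$, while its standard deviation is of order $T$. The bootstrap statistic is close to $\omega'P\omega$ for a projection $P$ of rank $d$, and this has mean $d$ for all weights.

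**Self-Normalized Quadratic Forms.** The next theorem makes this precise and is not specific to panels. Let $\xi\in\mathbb R^d$ have mean zero and identity covariance. Suppose that for every $r\ge2$, every vector $a$ and every matrix $B$,
$$
\|a'\xi\|_r\le C_r|a|,\qquad\|\xi'B\xi-\operatorname{tr}B\|_r\le C_r\,d^{1/4}\|B\|_F.\tag{3}
$$
With independent coordinates the factor $d^{1/4}$ would be unnecessary, but quadratic moments require it. Let $\bar\xi$ be an independent copy of $\xi$, and let
$$
\Gamma_1\equiv E(\xi'\bar\xi)^3,\qquad\Gamma_2\equiv\big|E[\,|\xi|^2\xi\,]\big|^2
$$
be the skewness measures of Mardia (1970) and of Móri, Rohatgi and Székely (1993).

**Theorem 3.2.** *Let $\xi_i$ be i.i.d. copies of $\xi$ satisfying (3), and let $x_i=v_i\xi_i$ with $v_i\in[c,C]$. Suppose that $d\to\infty$ and $\limsup d/n<1$. Let $X$ have rows $x_i'$, and put $P=X(X'X)^{-1}X'$. Then:*

*(i)* $(\mathbf 1'P\mathbf 1-d-\nu_n)/\sigma_n\Rightarrow N(0,1)$, *where*
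$$
\nu_n\equiv\frac{\Gamma_1+\Gamma_2}{d^3}\Big(\sum_i\phi(p_i)\Big)^2.
$$

*(ii)* $\sum_i|P_{ii}-p_i|=O_P(d^{3/4})$.

*(iii) Under Assumption 2.2,* $\sup_x|\mathbf P^*((\omega'P\omega-d)/\sigma_n^*\le x)-\Phi(x)|=o_P(1)$.

*Proof.* See Appendix A. ∎

For equal $v_i$ the shift is $\nu_n=(1-d/n)(\Gamma_1+\Gamma_2)/n$. The two skewness measures are known to enter second-order expansions of Hotelling's statistic in fixed dimension (Kano, 1995; Fujikoshi, 1997). Here they enter the limit law itself. Given (ii), part (iii) is a standard kind of limit theorem for quadratic forms (cf. de Jong, 1987).

**Bootstrap P-Value.** Let $z_a=\Phi^{-1}(1-a)$. By Theorem 3.1, the bootstrap test of nominal level $a$ rejects a correct model with probability
$$
1-\Phi\Big(\frac{z_a\sigma_n^*-\mu_n}{\sigma_n}\Big)+o(1).\tag{4}
$$
Gaussian weights give $\sigma_n^{*2}=2d$, so they reproduce the chi-square test. Rademacher weights give $\sigma_n^*=\sigma_n$, so they over-reject at every level when $\liminf\kappa>0$.

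## 4 An application: a specification test for long panels

The quantities in (2) depend on the unknown scales only through the $p_i$. We estimate these by the leverages
$$
\hat p_i\equiv g_i(\tilde\theta)'\hat A^{-1}g_i(\tilde\theta).
$$
Let $\hat\mu_n$ and $\hat\sigma_n$ be given by (2) with $\hat p_i$ in place of $p_i$. No third moment has to be estimated.

**Theorem 4.1.** *Under the conditions of Theorem 3.1,*
$$
(\hat J-d-\hat\mu_n)/\hat\sigma_n\Rightarrow N(0,1).
$$
*With Rademacher weights,*
$$
\sup_x|\mathbf P^*(\hat J^*+\hat\mu_n\le x)-\mathbf P(\hat J\le x)|=o_P(1).
$$
*For any other law of the weights, the last display holds if and only if $T^2/n\to0$.*

*Proof.* See Appendix C. ∎

In particular, the test that rejects when $\hat J>d+\hat\mu_n+z_a\hat\sigma_n$ has asymptotic size $a$ throughout the range of Assumption 2.1, and it discards no instruments.

## 5 Numerical Illustration

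Table 1 evaluates (4) for a homoskedastic panel, where $\mu_n/\sigma_n=2\kappa\sqrt{1-\kappa}+o(1)$. The entries are limits, not Monte Carlo estimates.

| $d/n$ | 0.10 | 0.25 | 0.50 | 2/3 | 0.90 |
|---|---|---|---|---|---|
| Chi-square, or Gaussian weights | 6.1 | 7.1 | 5.3 | 1.9 | 0.0 |
| Rademacher weights | 7.3 | 11.3 | 17.4 | 19.1 | 14.1 |
| Corrected test | 5.0 | 5.0 | 5.0 | 5.0 | 5.0 |

*Table 1: Limiting size, in percent, of nominal 5% tests.*

The chi-square test understates the mean and overstates the variance. At the 5% level the first error dominates until $d/n$ is about one half, so the test over-rejects. After that the second error dominates and produces the familiar under-rejection. Correcting only the variance leaves the error in the mean fully exposed.

## 6 Proof of Theorem 3.1

The four lemmas of this section are proved in Appendix B. Variables without the index $i$ refer to an individual with unit scale. Let $\mathcal H\subset L^2$ be the space of mean-zero polynomials of degree at most two in $(\alpha,y_1,\varepsilon_2,\dots,\varepsilon_T)$.

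**Lemma 6.1.** *We have $\dim\mathcal H=d+O(T)$. If $f,\bar f$ are vectors with entries in $\mathcal H$ whose covariance matrices have bounded operator norm, then*
$$
a'f=O_*(|a|),\qquad f'B\bar f-E[f'B\bar f]=O_*(\sqrt T\|B\|_F).
$$

The statistics $\hat J$, $\hat J^*$ and $\hat p_i$ are invariant under invertible linear transformations of the moments. We may therefore work in the following coordinates.

**Lemma 6.2.** *There is a nonrandom invertible matrix that maps $g(\theta)$ to $\xi-(\theta-\theta_0)\zeta$ for every $\theta$, where the entries of $\xi$ are orthonormal elements of $\mathcal H$. With $\gamma\equiv E\zeta$, the entries of $\zeta-\gamma$ lie in $\mathcal H$, and*
$$
\|\operatorname{Cov}\zeta\|\le C,\qquad|\gamma|^2\asymp T,\qquad E|\zeta|^2\asymp d,\qquad|E\zeta'\xi|\lesssim T\log T.
$$

The next lemma counts the triangles. Let $Q\equiv\sum_{t=2}^T(\varepsilon_t^2-1)$.

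**Lemma 6.3.** *If the entries of $\xi$ form an orthonormal basis of a subspace of $\mathcal H$ of codimension $O(T)$, then*
$$
\Gamma_1=(T-1)(T-2)(T-3)+O(T^2),\qquad\sqrt{\Gamma_2}=(T-2)|E[\xi Q]|+O(T).
$$
*For the vector $\xi$ of Lemma 6.2, $E[\xi Q]=0$.*

In these coordinates individual $i$ contributes $x_i-(\theta-\theta_0)z_i$, where $x_i=v_i\xi_i$, $z_i=v_i\zeta_i$, and the pairs $(\xi_i,\zeta_i)$ are i.i.d. Let $P$ be as in Theorem 3.2. The last lemma removes the effect of estimation.

**Lemma 6.4.** *Under the joint law of the data and the weights,*
$$
\hat J=\mathbf 1'P\mathbf 1+O_P(\sqrt T),\qquad\hat J^*=\omega'P\omega+O_P(\sqrt T),\qquad\sum_i|\hat p_i-P_{ii}|=O_P(\sqrt d).
$$

Since $\sqrt T\asymp d^{1/4}$, Lemma 6.1 gives (3), and Theorem 3.2 applies. By Lemma 6.3, $\Gamma_1+\Gamma_2=2d(T-3)+O(d)$. Since $\sum_i\phi(p_i)\le d$, it follows that $\nu_n=\mu_n+O(1)$.

We have $\sigma_n\asymp\sigma_n^*\asymp T$, so the remainders in Lemma 6.4 are negligible. By Markov's inequality the bootstrap remainder is also negligible conditionally on the data, in probability. This proves (i) and (ii).

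For (iii), note that $p_i\asymp\kappa$ and $p_i\le1-c$ give
$$
\mu_n/\sigma_n\asymp\kappa,\qquad\sigma_n^*/\sigma_n=1+O(\kappa),\qquad\sqrt{2d}/\sigma_n=1+O(\kappa).
$$
If $\kappa\to0$, the normal approximations to $\hat J$, $\hat J^*$ and $\chi^2_{d-1}$ therefore merge. Otherwise, along a subsequence, $\mathbf P(\hat J\le d)=\Phi(-\mu_n/\sigma_n)+o(1)$ stays below $1/2-c$. The corresponding bootstrap and chi-square probabilities tend to $1/2$. ∎

## 7 Discussion

**Applicability of our Results.** The same mechanism affects other tests that use all second moments of a long vector. One example is the distribution-free test of a covariance matrix, in the style of Browne (1984), with the weighting matrix computed under the null. There $\Gamma_2$ contributes as well.

**Proposition 7.1.** *Let $Y_i=\Sigma^{1/2}\varepsilon_i\in\mathbb R^m$, where $\Sigma$ is positive definite and the coordinates of the $\varepsilon_i$ are i.i.d. as in Assumption 2.1(ii), with $E\varepsilon^4>1$. Let $g_i=\operatorname{vech}(Y_iY_i'-\Sigma)$, $d=m(m+1)/2$ and $J=(\sum g_i)'(\sum g_ig_i')^{-1}(\sum g_i)$. If $d/n\to\kappa_0\in(0,1)$, then*
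$$
(J-d)/\sqrt{2d}\Rightarrow N\big(2\kappa_0(1-\kappa_0)E\varepsilon^4,\;1-\kappa_0\big).
$$

*Proof.* See Appendix C. ∎

Our panel results do not cover additional regressors, error variances that change over time, or $d/n\to1$. We have not studied power or accuracy for small $T$.

**Choice of Weights.** Pouzo (2014) suggests heuristically that weights with a Gaussian fourth moment may improve the approximation. Once the weighting matrix is estimated and $d\asymp n$, the correct variance requires $E\omega_1^4=1$, which singles out Rademacher weights. The third moment of the weights does not affect the limit, so it cannot replace the correction $\hat\mu_n$.

# Appendix

## A Proof of Theorem 3.2

The proof combines standard leave-one-out identities with the characteristic function form of Stein's method (Tikhomirov, 1980). Put
$$
\eta\equiv d^{3/4}/n,\qquad\rho\equiv\tau/d\asymp1/n,\qquad\bar b_i\equiv1-p_i.
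$$
Then $\sum_iv_i^2\bar b_i=1/\rho$ and $\eta^2\le\sqrt d/n\le\eta\le d^{-1/4}$. We use three standard facts.

**(F1)** Let $Y$ take values in a Euclidean space. Suppose that for each $i$ there is $Y_i$, not depending on observation $i$, with $Y-Y_i=O_*(a_n)$. Then $Y-EY=O_*(\sqrt n\,a_n)$. This is Burkholder's inequality for the Doob martingale, whose constant does not depend on the dimension.

**(F2)** Let $E_i$ integrate out observation $i$. If $E_iY_i=0$ and $Y_{ij}$ does not depend on observation $j$, then
$$
E\Big(\sum_iY_i\Big)^2\le\sum_iEY_i^2+\sum_{i\ne j}E(Y_i-Y_{ij})^2.
$$
Indeed, $EY_iY_j=E(Y_i-E_jY_i)(Y_j-E_iY_j)$ for $i\neq j$, and $\|Y_i-E_jY_i\|_2\le\|Y_i-Y_{ij}\|_2$.

**(F3)** For scalar $Y$, Bessel's inequality gives $|E[\xi Y]|^2\le\operatorname{Var}Y$.

### A.1 First-order estimates

Let $A=X'X$ and $S=X'\mathbf 1$.

**Lemma A.1.** *There is $c>0$ such that $\mathbf P(\lambda_{\min}(A)<cn)=O(n^{-k})$ for every $k$.*

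*Proof.* Since the $v_i$ are bounded below, we may take $v_i=1$. Let $n_1=\lfloor c_0n\rfloor$ with $\limsup\kappa<c_0<1$, and $n_2=n-n_1$. Put $H=(\sum_{i\le n_1}\xi_i\xi_i'+n^{3/4}I)^{-1}$, and let $H_i$ be the same matrix without $\xi_i$. Then $\operatorname{tr}H_i\ge\operatorname{tr}H$ and $d^{1/4}\|H_i\|_F\le n^{-1/8}(\operatorname{tr}H_i)^{1/2}$.

By (3), outside an event of probability $O(n^{-k})$ we have $\xi_i'H_i\xi_i\ge\frac12\operatorname{tr}H_i$ for all $i\le n_1$ with $\operatorname{tr}H_i\ge1$. If $\operatorname{tr}H\ge1$, this gives
$$
d\ge\sum_{i\le n_1}\xi_i'H\xi_i=\sum_{i\le n_1}\frac{\xi_i'H_i\xi_i}{1+\xi_i'H_i\xi_i}\ge n_1\frac{\operatorname{tr}H}{2+\operatorname{tr}H}.
$$
Hence $\operatorname{tr}H\le C$ outside that event.

Condition on such an $H$. We apply the small-ball method of Koltchinskii and Mendelson (2015) to the set $\mathcal E=\{a:|a|=1,\ a'H^{-1}a\le c_1n\}$. Let $k_i(a)=\min(|a'\xi_i|,1)$. By the Paley–Zygmund inequality, $Ek_i(a)\ge c_2>0$ for unit $a$. Symmetrization and contraction give
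$$
E\sup_{a\in\mathcal E}\sum_{i>n_1}\big(Ek_i(a)-k_i(a)\big)\le2\sqrt{c_1n\,n_2\operatorname{tr}H}\le c_2n_2/4
$$
if $c_1$ is small. By the bounded differences inequality, with probability at least $1-e^{-cn}$ we have $\sum_{i>n_1}k_i(a)\ge c_2n_2/2$ on $\mathcal E$. Then $a'Aa\ge c_2^2n_2/4$ on $\mathcal E$. For unit $a\notin\mathcal E$ we have $a'Aa\ge c_1n-n^{3/4}$. ∎

Let $R=(A+I)^{-1}$, $\beta=RS$ and $K=S'RS$. Subscripts on these three objects indicate deleted observations. When $\lambda_{\min}(A)\ge cn$,
$$
0\le\mathbf 1'P\mathbf 1-K=S'A^{-1}RS\le n\|R\|\le C,
$$
so it suffices to study $K$. Put
$$
h_i=R_ix_i,\qquad b_i=(1+x_i'h_i)^{-1},\qquad u_i=x_i'\beta_i,\qquad r_i=(1-u_i)b_i.
$$
The Sherman–Morrison formula gives $Rx_i=b_ih_i$ and
$$
R=R_i-b_ih_ih_i',\quad\beta=\beta_i+r_ih_i,\quad1-x_i'\beta=r_i,\quad K-K_i=1-(1-u_i)^2b_i.\tag{5}
$$
Since $RA=I-R$ and $K=\sum_ix_i'\beta$, we also have
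$$
I-R=\sum_ib_ih_ix_i',\qquad\sum_i(1-b_i)=d-\operatorname{tr}R,\qquad K=d-\operatorname{tr}R+\sum_iu_ib_i.\tag{6}
$$

Lemma A.1 and $\|R\|\le1$ give $\|R\|=O_*(1/n)$, and (F1) gives $S=O_*(\sqrt{nd})$. Consequently
$$
\beta=O_*(\sqrt\kappa),\qquad u_i=O_*(\sqrt\kappa),\qquad r_i=O_*(1),\qquad h_i=O_*(\sqrt d/n).
$$
If a matrix or row vector $B$ does not depend on observation $i$ and $\|B\|_F=O_*(a_n)$, then $Bh_i=O_*(a_n/n)$ by (3).

Deleting one or two observations changes $\tau$ by a factor $1+O(1/n)$. All estimates below therefore hold for the reduced samples too, with the same $\tau$, $\rho$ and $\bar b_i$.

**Lemma A.2.**

*(a)* $\operatorname{tr}R=\tau+O_*(\eta)$ *and* $b_i=\bar b_i+O_*(\eta)$.

*(b)* $\|ER-\rho I\|=O(\eta/n)$.

*(c)* $|\beta|^2=\tau+O_*(\eta)$, *and* $a'(\beta-E\beta)=O_*(|a|/\sqrt n)$ *for fixed $a$.*

*Proof.* (a) Since $\operatorname{tr}R-\operatorname{tr}R_i=O_*(d/n^2)$, (F1) gives $\operatorname{tr}R=\tau_0+O_*(\eta)$, where $\tau_0=E\operatorname{tr}R=O(1)$. By (3), $x_i'h_i=v_i^2\tau_0+O_*(\eta)$. The second identity in (6) then gives
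$$
\sum_i\frac{v_i^2\tau_0}{1+v_i^2\tau_0}=d+O(n\eta).
$$
The left side has derivative $\asymp n$ in $\tau_0$ on bounded sets, so $\tau_0=\tau+O(\eta)$.

(b) Let $a,\bar a$ be unit vectors. The first identity in (6) and part (a) give
$$
a'(I-ER)\bar a=\sum_iv_i^2\bar b_i\,a'(ER_i)\bar a+O(\eta).
$$
Since $a'(R_i-R)\bar a=O_*(n^{-2})$, we obtain $\|I-\rho^{-1}ER\|=O(\eta)$.

(c) By (5), $a'(\beta-\beta_i)=O_*(|a|/n)$ and $|\beta|^2-|\beta_i|^2=O_*(\sqrt\kappa/n)$. In view of (F1), only $E|\beta|^2$ remains to be found.

We have $Eu_ib_i=Eu_i(b_i-\bar b_i)=O(\eta)$, so $EK=d+O(n\eta)$. Also $\sum_ir_i^2=n-K-|\beta|^2$. Taking expectations,
$$
\sum_i\bar b_i^2(1+v_i^2E|\beta|^2)=n-d+O(n\eta).
$$
Since $n-d=\sum_i\bar b_i^2(1+v_i^2\tau)$, it follows that $E|\beta|^2=\tau+O(\eta)$. ∎

### A.2 Third-order estimates

In the following definitions the expectation is only over copies $\xi,\bar\xi$ independent of the sample:
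$$
M_a=E[(a'\xi)\xi\xi'],\qquad M(B)=E[\xi\,(\xi'B\xi)],
$$
$$
m_i(B)=E\Big[\frac{\xi}{1+v_i^2\xi'B\xi}\Big],\qquad\Lambda(B_1,B_2,B_3)=E\prod_{k=1}^3\xi'B_k\bar\xi.
$$
Thus $\Gamma_1=\Lambda(I,I,I)$, $\Gamma_2=|M(I)|^2$, $M(a\bar a')=M_a\bar a$ and $a'M(B)=\operatorname{tr}(M_aB)$. From (3), (F3), duality and Hölder's inequality,
$$
|M(B)|\lesssim d^{1/4}\|B\|_F,\qquad\|M_a\|_F\lesssim d^{1/4}|a|,\qquad\|M_a\|\lesssim|a|.\tag{7}
$$
In particular $\rho|M(I)|\lesssim\eta$. Put $L\equiv d^{3/2}/n^3$.

**Lemma A.3.**

*(a)* $m_i(R)=-v_i^2\bar b_i^2\rho M(I)+O_*(\sqrt d/n)=O_*(\eta)$.

*(b)* $|E\beta|\lesssim(\sqrt{\Gamma_2}+\sqrt d)/n\lesssim\eta$.

*(c)* $M(\beta\beta')=O_*(\eta)$.

*(d)* $E\Lambda(R,R,R)=\rho^3\Gamma_1+O(\eta L)$.

*(e)* $\beta'm_i(R)-E[\beta'm_i(R)]=O_*(\eta/\sqrt n)$.

*Proof.* (a) We have $M(R)-M(R_j)=-b_jM_{h_j}h_j=O_*(d/n^2)$. By (7) and Lemma A.2(b), $|M(ER-\rho I)|\lesssim\eta^2$. Hence (F1) gives $M(R)=\rho M(I)+O_*(\sqrt d/n)$. Next, $\xi'R\xi-\tau=O_*(\eta)$, so
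$$
(1+v_i^2\xi'R\xi)^{-1}=\bar b_i-v_i^2\bar b_i^2(\xi'R\xi-\tau)+O_*(\eta^2).
$$
Multiply by $\xi$, integrate over $\xi$, and apply (F3) to the remainder.

(b) Since $\beta=\sum_ib_ih_i$, we have $E\beta=\sum_iv_iE[R_im_i(R_i)]$. Now use (a).

(c) By (5) and (7),
$$
M(\beta\beta')-M(\beta_i\beta_i')=2r_iM_{\beta_i}h_i+r_i^2M_{h_i}h_i=O_*(d^{1/4}\sqrt\kappa/n).
$$
By (F1), $M(\beta\beta')=M(E\beta\beta')+O_*(\eta)$. Moreover,
$$
\|E\beta\beta'\|_F\le|E\beta|^2+\sqrt d\,\|\operatorname{Cov}\beta\|\lesssim\sqrt d/n,
$$
so $M(E\beta\beta')=O(\eta)$ by (7).

(d) The form $\Lambda$ is symmetric and trilinear, and $\Lambda(a\bar a',B_2,B_3)=\operatorname{tr}(M_aB_2M_{\bar a}B_3')$. By (7),
$$
\begin{aligned}
|\Lambda(a\bar a',B_2,B_3)|&\lesssim\sqrt d\,|a||\bar a|\,\|B_2\|\|B_3\|,\\
|\Lambda(a\bar a',hh',B_3)|&\lesssim|a||\bar a||h|^2\|B_3\|.
\end{aligned}\tag{8}
$$
The first bound and the singular value decomposition give $|\Lambda(B_1,B_2,B_3)|\lesssim d^{3/2}\prod_k\|B_k\|$.

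Let $B_2,B_3\in\{R,\rho I\}$, and let $B_{2i},B_{3i}$ be their versions without observation $i$. By (6),
$$
\Lambda(I,B_2,B_3)=\sum_ib_i\Lambda(h_ix_i',B_2,B_3)+O_*(L).
$$
Each summand is $O_*(L)$, so replacing $b_i$ by $\bar b_i$ changes it by $O_*(\eta L)$. By the second bound in (8), replacing $B_2,B_3$ by $B_{2i},B_{3i}$ changes it by $O_*(d^2/n^4)=O_*(\eta L)$.

Integrating out $x_i$ now gives $v_i^2\bar b_i\Lambda(R_i,B_{2i},B_{3i})$. By the first bound in (8), restoring observation $i$ changes this by $O_*(L/n)$. Summing over $i$ and multiplying by $\rho$,
$$
E\Lambda(\rho I,B_2,B_3)=E\Lambda(R,B_2,B_3)+O(\eta L).
$$
Apply this once to each of the three arguments.

(e) By (F1), it suffices to show that deleting observation $j$ changes $\beta'm_i(R)$ by $O_*(\eta/n)$. The change is
$$
r_jh_j'm_i(R_j)+\beta'\big(m_i(R)-m_i(R_j)\big).
$$
The first term is $O_*(\eta/n)$ by (a). For the second, (5) gives
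$$
\frac1{1+v_i^2\xi'R\xi}-\frac1{1+v_i^2\xi'R_j\xi}=v_i^2b_j(\xi'h_j)^2\big(\bar b_i^2+O_*(\eta)\big).
$$
The second term is therefore $v_i^2b_j\bar b_i^2\,h_j'M_\beta h_j+O_*(\eta/n)$. Finally,
$$
h_j'M_\beta h_j=x_j'R_jM_{\beta_j}R_jx_j+r_jh_j'M_{h_j}h_j.
$$
The matrix $R_jM_{\beta_j}R_j$ is independent of $x_j$ and has Frobenius norm $O_*(d^{1/4}/n^2)$. Hence the first part is $O_*(d^{3/4}/n^2)=O_*(\eta/n)$. The second part is $O_*(L)=O_*(\eta^2/n)$. ∎

**Lemma A.4.** $EK=d+\nu_n+O(d^{1/4})$.

*Proof.* We have $K=d-\operatorname{tr}R+\sum_{i\ne j}x_i'Rx_j$. Fix $i\ne j$. Put $q=x_i'R_{ij}x_j=O_*(\sqrt d/n)$, and for $k=i,j$ put $\tilde b_k=(1+x_k'R_{ij}x_k)^{-1}=\bar b_k+O_*(\eta)$. The Woodbury formula gives
$$
x_i'Rx_j=\frac{q}{(\tilde b_i\tilde b_j)^{-1}-q^2}=q\,\tilde b_i\tilde b_j+q^3\,\tilde b_i^2\tilde b_j^2+O(|q|^5),
$$
where the denominator is at least one by the Cauchy–Schwarz inequality.

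Let $c_{ij}=v_i^3v_j^3\bar b_i^2\bar b_j^2\rho^3$. By Lemmas A.3(a) and A.2(b),
$$
E[q\,\tilde b_i\tilde b_j]=v_iv_jE\big[m_i(R_{ij})'R_{ij}m_j(R_{ij})\big]=c_{ij}\Gamma_2+O(d^{-1/4}L).
$$
By Lemma A.3(d),
$$
E[q^3\,\tilde b_i^2\tilde b_j^2]=v_i^3v_j^3\bar b_i^2\bar b_j^2\,E\Lambda(R_{ij},R_{ij},R_{ij})+O(\eta L)=c_{ij}\Gamma_1+O(\eta L).
$$
Also $E|q|^5=O(\eta L)$. Summed over all pairs, the errors are $O(n^2d^{-1/4}L)=O(d^{1/4})$.

Since $v_i^3\bar b_i^2\rho^{3/2}=d^{-3/2}\phi(p_i)$, we have $\sum_{i,j}c_{ij}(\Gamma_1+\Gamma_2)=\nu_n$. The diagonal terms of this sum contribute $O(nL)=O(1)$. ∎

### A.3 Conclusion of the proof

*Part (i).* Let $W=(K-EK)/\sigma_n$, $W_i=(K_i-EK)/\sigma_n$ and $\varphi(\lambda)=Ee^{\mathrm i\lambda W}$. All errors below are uniform for $\lambda$ in a bounded set.

By (5), $\Delta_i\equiv K-K_i=O_*(\sqrt\kappa)$. As $\sigma_n^2\asymp d$, this gives $W-W_i=O_*(n^{-1/2})$. Taylor's formula yields
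$$
\sum_iE[u_ib_ie^{\mathrm i\lambda W}]=\sum_iE\Big[e^{\mathrm i\lambda W_i}\Big(E_i[u_ib_i]+\frac{\mathrm i\lambda}{\sigma_n}E_i[u_ib_i\Delta_i]\Big)\Big]+O(1).\tag{9}
$$
Lemma A.3(e) gives
$$
E_i[u_ib_i]=v_i\beta_i'm_i(R_i)=E[u_ib_i]+O_*(\eta/\sqrt n),
$$
and we saw that $E[u_ib_i]=O(\eta)$. Lemmas A.2 and A.3(c) give
$$
E_i[u_ib_i\Delta_i]=\bar b_i^2\big(2v_i^2|\beta_i|^2-v_i^3\beta_i'M(\beta_i\beta_i')\big)+O_*(\eta)=2p_i(1-p_i)+O_*(\eta).
$$
Since $Ee^{\mathrm i\lambda W_i}=\varphi(\lambda)+O(n^{-1/2})$, the right side of (9) equals
$$
\Big(\sum_iE[u_ib_i]+\mathrm i\lambda\sigma_n\Big)\varphi(\lambda)+O(d^{1/4}).
$$
By (6), $\sum_i(u_ib_i-Eu_ib_i)=\sigma_nW+O_*(1)$. Hence
$$
\frac{d\varphi}{d\lambda}=-\lambda\varphi(\lambda)+O(d^{-1/4}),
$$
and so $\varphi(\lambda)\to e^{-\lambda^2/2}$. Lemma A.4 completes the proof of (i).

*Part (ii).* When $\lambda_{\min}(A)\ge cn$, we have $P_{ii}=(1+O(1/n))\,x_i'Rx_i=(1+O(1/n))(1-b_i)$. Now use Lemma A.2(a).

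*Part (iii).* Condition on the data. Let $P^\circ$ be $P$ with its diagonal set to zero, so that $\|P^\circ\|\le1$ and $\|P^\circ\|_F^2\le d$. Put $l=P^\circ\omega$ and
$$
a_i=(\omega_i^2-1)P_{ii}+\omega_il_i,\qquad\Delta_i^*=a_i+\omega_il_i.
$$
Then $\omega'P\omega-d=\sum_ia_i$, and $\omega'P\omega-\Delta_i^*$ does not depend on $\omega_i$. The conditional $L^3$ norms of $a_i$, $l_i$ and $\Delta_i^*$ are $O(\sqrt{P_{ii}})$.

Integrating out $\omega_i$ turns $a_i$ into zero and $a_i\Delta_i^*$ into
$$
c_i=(E\omega_1^4-1)P_{ii}^2+3(E\omega_1^3)P_{ii}l_i+2l_i^2.
$$
Let $W^*=(\omega'P\omega-d)/\sigma_n^*$. Expanding as in (9), and then restoring $\Delta_i^*$ in the exponent, gives
$$
\sigma_n^*E^*[W^*e^{\mathrm i\lambda W^*}]=\frac{\mathrm i\lambda}{\sigma_n^*}E^*\Big[e^{\mathrm i\lambda W^*}\sum_ic_i\Big]+O\Big(\frac1d\sum_iP_{ii}^{3/2}\Big).
$$
The last term is $O(1)$. The bounds on $P^\circ$ show that $\sum_ic_i$ has conditional variance $O(d)$. By (ii), its conditional mean is $\sigma_n^{*2}+O_P(d^{3/4})$. The conditional characteristic function thus satisfies the same differential equation, with error $O_P(d^{-1/4})$. ∎

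## B Proofs of Lemmas in Section 6

**Proof of Lemma 6.1.** Variance bounds of this type are known for pure tensor products; see Yaskov (2021).

Treat $(\alpha,y_1),\varepsilon_2,\dots,\varepsilon_T$ as $T$ independent blocks. In each block, orthonormalize the monomials of degree at most four in order of increasing degree, starting with the constant and discarding redundant ones. Products of these polynomials across blocks form an orthonormal system $(\psi_j)$. For $k\le4$, those of total degree at most $k$ span the polynomials of degree at most $k$.

Let $\Psi$ list the $\psi_j$ of degree one or two. It is a basis of $\mathcal H$, consisting of the $d$ products $\varepsilon_s\varepsilon_t$ and $O(T)$ other elements.

We first show that $\|f\|_r\le C_r\|f\|_2$ for polynomials $f$ of degree at most four. Write $f-Ef=\sum_t\sum_k\psi_{t,k}f_{t,k}$. Here $\psi_{t,k}$ runs over the boundedly many nonconstant basis elements of block $t$, and $f_{t,k}$ is a polynomial of lower degree in the earlier blocks. Burkholder's inequality and induction on the degree give
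$$
\|f-Ef\|_r^2\lesssim\sum_{t,k}\|f_{t,k}\|_r^2\lesssim\sum_{t,k}\|f_{t,k}\|_2^2=\operatorname{Var}f.
$$

The vectors in the lemma are images of $\Psi$ under matrices of bounded norm. It therefore remains to prove
$$
\operatorname{Var}(\Psi'B\Psi)\lesssim T\|B\|_F^2.\tag{10}
$$
Each product $\psi_j\psi_k$ of entries of $\Psi$ expands into boundedly many $\psi_l$, with bounded coefficients $E\psi_j\psi_k\psi_l$.

Fix a nonconstant $\psi_l$. A coefficient vanishes if some block occurs in exactly one of the three factors. So a block absent from $\psi_l$ must occur in both of $\psi_j,\psi_k$ or in neither. At most one such block can occur, because two would exhaust both factors and leave the blocks of $\psi_l$ unmatched. Hence only $O(T)$ pairs $(j,k)$ contribute to $\psi_l$. Applying the Cauchy–Schwarz inequality to each coefficient of $\Psi'B\Psi$, and summing over $l$, gives (10). ∎

**Proof of Lemma 6.2.** We use the forward orthogonal deviations of Arellano and Bover (1995). For a sequence $(a_2,\dots,a_T)$ and $2\le t\le T-1$, let
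$$
(Fa)_t=c_t\Big(a_t-\frac1{T-t}\sum_{u>t}a_u\Big),\qquad c_t^2=\frac{T-t}{T-t+1}\ge\frac12.
$$
The rows of $F$ are orthonormal. Put $e=F(\varepsilon_2,\dots,\varepsilon_T)'$ and $\ell=F(y_1,\dots,y_{T-1})'$. The variables $y_1,y_2,\dots$ are linearly independent in $L^2$; let $w_1,w_2,\dots$ be their Gram–Schmidt orthonormalization.

For fixed $s$, the families $(\Delta a_t)_{t\ge s+2}$ and $((Fa)_t)_{t\ge s+1}$ are both bases of the contrasts in $a_{s+1},\dots,a_T$. Make this change of basis for each $s$. Then, for each $t$, replace $y_1,\dots,y_{t-1}$ by $w_1,\dots,w_{t-1}$. This gives the stated form, with
$$
\xi=(w_se_t),\qquad\zeta=(w_s\ell_t),\qquad1\le s<t\le T-1.
$$
Let $\mathcal F_t$ be generated by $\alpha,y_1,\varepsilon_2,\dots,\varepsilon_t$. For $t\le u$,
$$
E[e_u\mid\mathcal F_{u-1}]=0,\qquad E[e_te_u\mid\mathcal F_{u-1}]=1\{t=u\}.\tag{11}
$$
Hence the entries of $\xi$ are centered and orthonormal.

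*Upper bounds.* We have
$$
y_t=\frac{\alpha}{1-\theta_0}+\theta_0^{t-1}\Big(y_1-\frac\alpha{1-\theta_0}\Big)+\sum_{u=2}^t\theta_0^{t-u}\varepsilon_u.
$$
The matrix $F$ annihilates the first term, so $\|E\ell\ell'\|\le C$.

Let $\chi$ list an $L^2$-orthonormal basis of the span of $\alpha,y_1$, followed by the $\varepsilon_t$. Then $w=U_1\chi$ and $\ell=U_2\chi$ with $\|U_1\|,\|U_2\|\le C$. Independence of the blocks gives $\operatorname{Var}(\chi'B\chi)\lesssim\|B\|_F^2$. For an array $a=(a_{st})_{s<t}$ we have $\sum a_{st}w_s\ell_t=\chi'U_1'aU_2\chi$, so $\|\operatorname{Cov}\zeta\|\le C$. Bessel's inequality gives $|\gamma|^2\le\sum_tE\ell_t^2\lesssim T$, and hence $E|\zeta|^2\lesssim d$.

*Lower bounds.* For $t\ge3$, the coefficient of $\varepsilon_{t-1}$ in $\ell_t$ is
$$
k_t=c_t\Big(1-\frac1{T-t}\sum_{j=1}^{T-t}\theta_0^j\Big)\ge\frac{1-|\theta_0|}{\sqrt2}.
$$
Thus $Ew_s^2\ell_t^2\ge k_t^2$ for $s\le t-2$, and $E|\zeta|^2\gtrsim d$. For $t\ge4$, the variable $\Delta\varepsilon_{t-1}=\Delta y_{t-1}-\theta_0\Delta y_{t-2}$ lies in the span of $w_1,\dots,w_{t-1}$, and
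$$
E[\Delta\varepsilon_{t-1}\,\ell_t]=(1-\theta_0)k_t\ge c.\tag{12}
$$
Hence $\sum_{s<t}(Ew_s\ell_t)^2\ge c$, and $|\gamma|^2\gtrsim T$.

*The trace.* For $u\ge t$, the coefficient of $\varepsilon_u$ in $\ell_t$ is $O(1/(T-t))$. Each row of $F$ has absolute sum at most two. So $E[\ell_te_t\mid\mathcal F_{t-1}]$ is a constant of order $O(1/(T-t))$, and
$$
|E\zeta'\xi|\lesssim\sum_t\frac{t}{T-t}\lesssim T\log T.\qquad∎
$$

**Proof of Lemma 6.3.** The quantity $\Gamma_1$ is the sum of the squared third moments of the entries of $\xi$. It depends only on their span $V$, so we write $\Gamma_1(V)$.

By (10) and duality, $\|E[f\Psi\Psi']\|_F^2\lesssim T$ for every unit $f\in\mathcal H$. Completing $\xi$ to an orthonormal basis of $\mathcal H$ gives
$$
0\le\Gamma_1(\mathcal H)-\Gamma_1(V)\lesssim T\operatorname{codim}V\lesssim T^2.
$$
The same holds for the span $V_0$ of $\xi^0=(\varepsilon_s\varepsilon_t)_{2\le s<t\le T}$. The product of three entries of $\xi^0$ has mean zero unless the three pairs form a triangle or coincide. Therefore
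$$
\Gamma_1(V_0)=6\binom{T-1}3+\binom{T-1}2(E\varepsilon_2^3)^4,
$$
which proves the first claim.

Let $\Pi$ and $\Pi_0$ be the matrices, in the basis $\Psi$, of the projections onto $V$ and $V_0$. Then $\|\Pi-\Pi_0\|_F^2=O(T)$. By (10), the difference $|\xi|^2-|\xi^0|^2=\Psi'(\Pi-\Pi_0)\Psi$ has variance $O(T^2)$. Moreover,
$$
|\xi^0|^2=\binom{T-1}2+(T-2)Q+\sum_{s<t}(\varepsilon_s^2-1)(\varepsilon_t^2-1),
$$
and the last sum has variance $O(T^2)$. The second claim follows from (F3).

Finally, let $s\le t-2$. Exchanging $\varepsilon_{t-1}$ and $\varepsilon_t$ changes the sign of $y_s\Delta\varepsilon_t$ and leaves $Q$ unchanged. Hence $E[g(\theta_0)Q]=0$. ∎

**Proof of Lemma 6.4.** We use the notation of Appendix A. Statements involving $A^{-1}$ are made on the event $\lambda_{\min}(A)\ge cn$. Let $Z$ have rows $z_i'$, and let $\delta=\tilde\theta-\theta_0$, so that $\hat A=(X-\delta Z)'(X-\delta Z)$.

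We treat both statistics together. Let $\pi$ denote either $\mathbf 1$ or $\omega$, and put
$$
S_\pi=X'\pi,\qquad D_\pi=Z'\pi,\qquad J_\pi=\pi'P\pi=O_P(d).
$$

*Step 1: the weighting matrix.* Lemma 6.2 gives $\|E\zeta\zeta'\|_F\lesssim\sqrt d$. Separating diagonal and off-diagonal entries,
$$
E\|ZZ'\|_F^2+E\|XZ'\|_F^2\lesssim nd^2+n^2d\lesssim n^2d.\tag{13}
$$
Thus $\|Z\|=O_P(\sqrt{nT})$, and (1) gives $\|\delta ZA^{-1/2}\|=O_P(n^{-1/2})$. Since $\|XA^{-1/2}\|=1$,
$$
\|A^{-1/2}\hat AA^{-1/2}-I\|=O_P(n^{-1/2}).\tag{14}
$$
Also $\|ZA^{-1/2}\|_F^2=O_P(d)$. Together with the Cauchy–Schwarz inequality, these bounds give
$$
\sum_i|\hat p_i-P_{ii}|=O_P(d/\sqrt n+|\delta|d)=O_P(\sqrt d).
$$

*Step 2: two estimates involving $z_i$.* Write $\zeta=\gamma+G\xi+f$ with $G=E\zeta\xi'$. Then $Ef\xi'=0$, the norms $\|G\|$ and $\|\operatorname{Cov}f\|$ are bounded, and $\operatorname{tr}G=O(T\log T)$. Correspondingly, write $z_i=v_i\gamma+Gx_i+f_i$.

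We have $\gamma'h_i=O_*(\sqrt T/n)$. By Lemma 6.1,
$$
f_i'h_i=O_*(\eta),\qquad x_i'G'h_i=v_i^2\operatorname{tr}(G'R_i)+O_*(\eta).
$$
By (F1) and Lemma A.2(b), $\operatorname{tr}(G'R_i)=\rho\operatorname{tr}G+O_*(\eta)=O_*(\eta)$. Hence
$$
z_i'h_i=O_*(\eta).\tag{15}
$$

Next,
$$
\operatorname{tr}(ZRX')=\sum_iv_ib_i\gamma'h_i+\operatorname{tr}(G'(I-R))+\sum_i(b_i-\bar b_i)f_i'h_i+\sum_i\bar b_if_i'h_i.
$$
The first three terms are $O_*(\sqrt T)$, $O_*(T\log T)$ and $O_*(n\eta^2)=O_*(T)$. In the last sum, $E_i[f_i'h_i]=0$, and deleting observation $j$ changes $f_i'h_i$ by $O_*(d/n^2)$. By (F2), that sum has second moment $O(n\eta^2+1)$. Replacing $R$ by $A^{-1}=R+A^{-1}R$ changes the trace by $O_P(1)$. Therefore
$$
\operatorname{tr}(ZA^{-1}X')=O_P(T\log T).\tag{16}
$$

*Step 3: the criterion at $\theta_0$.* We claim that $|ZA^{-1}S_\pi|=O_P(\sqrt d)$. For $\pi=\omega$, the conditional second moment is $\|ZA^{-1/2}\|_F^2=O_P(d)$.

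For $\pi=\mathbf 1$, Lemmas 6.3 and A.3(b) give $|E\beta|=O(n^{-1/2})$. Lemma A.2(c) then gives
$$
\gamma'\beta_i=O_*(\sqrt{T/n}).\tag{17}
$$
By (15) and (17), $z_i'\beta=z_i'\beta_i+r_iz_i'h_i=O_*(\sqrt\kappa)$. Since $A^{-1}S=\beta+A^{-1}\beta$ and $|ZA^{-1}\beta|=o_P(1)$, the claim follows.

Expanding $\hat A^{-1}$ around $A^{-1}$ with (14) now yields
$$
|S_\pi'\hat A^{-1}S_\pi-J_\pi|\le2|\delta|\sqrt{J_\pi}\,|ZA^{-1}S_\pi|+\delta^2|ZA^{-1}S_\pi|^2+O_P(d/n)=O_P(\sqrt T).
$$

*Step 4: the minimization.* Because $\theta_0\in\Theta$, minimizing lowers the criterion by an amount between zero and
$$
\frac{(D_\pi'\hat A^{-1}S_\pi)^2}{D_\pi'\hat A^{-1}D_\pi}\le O_P(1)\Big(\frac{(D_\pi'A^{-1}S_\pi)^2}{D_\pi'A^{-1}D_\pi}+1\Big),\tag{18}
$$
where the inequality follows from (14).

Let $\pi=\mathbf 1$. Then
$$
D_\pi'\beta=\sum_iv_i\gamma'\beta_i+\sum_i(z_i-v_i\gamma)'\beta_i+\sum_ir_iz_i'h_i.
$$
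By (17) and (15), the first and third sums are $O_*(\sqrt{nT})$. The terms of the second sum are conditionally centered, are $O_*(\sqrt\kappa)$, and change by $O_*(\sqrt d/n)$ when another observation is deleted. By (F2), that sum is $O_P(\sqrt d)$. Since $D_\pi'A^{-1}\beta=O_P(\sqrt T)$, we obtain $D_\pi'A^{-1}S_\pi=O_P(\sqrt{nT})$.

For the denominator, use $D_\pi'A^{-1}D_\pi\ge(\gamma'D_\pi)^2/\gamma'A\gamma$. Here $\gamma'D_\pi=|\gamma|^2\sum_iv_i+O_P(\sqrt{nT})$ is of exact order $nT$, and $\gamma'A\gamma=O_P(nT)$. So (18) is $O_P(1)$.

Now let $\pi=\omega$. The variable $D_\pi'A^{-1}S_\pi=\omega'ZA^{-1}X'\omega$ has conditional mean (16). Its conditional variance is at most $C\|ZA^{-1/2}\|_F^2=O_P(d)$. It is therefore $O_P(T\log T)$.

For the denominator, use $D_\pi'A^{-1}D_\pi\ge|D_\pi|^4/|XD_\pi|^2$. By (13),
$$
|XD_\pi|^2=O_P(n^2d),\qquad|D_\pi|^2=\|Z\|_F^2+O_P(n\sqrt d).
$$
By Lemma 6.2 and Chebyshev's inequality, $\|Z\|_F^2\ge cnd$ with probability tending to one. The reciprocal of the denominator is thus $O_P(1/d)$, and (18) is $O_P(\log^2T)$. ∎

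## C Proofs for Sections 2, 4 and 7

**Proof of Lemma 2.1.** Boldface denotes a cross-section in $\mathbb R^n$, and $\mathcal F_t$ now refers to all individuals. Let $\Pi_t$ be the projection onto the span of $\mathbf y_1,\dots,\mathbf y_{t-1}$. The one-step estimator equals two-stage least squares on forward orthogonal deviations (Arellano and Bover, 1995), so
$$
\tilde\theta-\theta_0=\sum_t\boldsymbol\ell_t'\Pi_t\mathbf e_t\Big/\sum_t\boldsymbol\ell_t'\Pi_t\boldsymbol\ell_t.
$$

For $t\ge4$, the vector $\mathbf a_t=\Delta\boldsymbol\varepsilon_{t-1}$ lies in the range of $\Pi_t$. The denominator is therefore at least $(\sum_t\mathbf a_t'\boldsymbol\ell_t)^2/\sum_t|\mathbf a_t|^2$. By (12), $\sum_t\mathbf a_t'\boldsymbol\ell_t$ has mean at least $cnT$, and its variance is $O(nT^2)$. Also $\sum_t|\mathbf a_t|^2=O_P(nT)$. The reciprocal of the denominator is thus $O_P(1/(nT))$.

For the numerator, write $\boldsymbol\ell_t=\boldsymbol\ell_t^-+\boldsymbol\ell_t^+$ with $\boldsymbol\ell_t^-=E[\boldsymbol\ell_t\mid\mathcal F_{t-1}]$. By (11), the variables $(\Pi_t\boldsymbol\ell_t^-)'\mathbf e_t$ are centered and uncorrelated, with variances $O(n)$. Their sum is $O_P(\sqrt{nT})$.

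Given $\mathcal F_{t-1}$, the variable $(\boldsymbol\ell_t^+)'\Pi_t\mathbf e_t$ is a bilinear form in independent centered pairs with bounded fourth moments. Its mean is $O(t/(T-t))$ and its variance is $O(\|\Pi_t\|_F^2)=O(T)$. These terms sum to $O_P(T^{3/2})=O_P(\sqrt{nT})$. ∎

**Proof of Theorem 4.1.** Theorem 3.2(ii) and Lemma 6.4 give $\sum_i|\hat p_i-p_i|=O_P(d^{3/4})$. Hence $\hat\sigma_n/\sigma_n\to1$ in probability.

Since $p_i\le1-c$, we have $|\phi(p)-\phi(p_i)|\le C|p-p_i|$ for all $p\in[0,1]$. Both $\sum_i\phi(\hat p_i)$ and $\sum_i\phi(p_i)$ are at most $d$. Therefore
$$
\hat\mu_n-\mu_n=O_P(Td^{-1/4})=o_P(\sigma_n).
$$
The first claim follows from Theorem 3.1(i).

By Theorem 3.1(ii), the shifted bootstrap is consistent exactly when $\sigma_n^*/\sigma_n\to1$. Now $\sigma_n^{*2}/\sigma_n^2-1\asymp(E\omega_1^4-1)\kappa$, and under Assumption 2.2 the equality $E\omega_1^4=1$ characterizes Rademacher weights. ∎

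**Proof of Proposition 7.1.** Take $T=m+1$ and label the coordinates $\varepsilon_2,\dots,\varepsilon_T$. The entries of $g$ span the same space as the variables $\varepsilon_s\varepsilon_t$ ($s<t$) and $\varepsilon_t^2-1$. This subspace has codimension $O(T)$ in $\mathcal H$ and contains $Q$.

For an orthonormal basis $\xi$ of it, Lemma 6.1 gives (3), and $|E[\xi Q]|^2=\operatorname{Var}Q=m(E\varepsilon^4-1)$. By Lemma 6.3,
$$
\Gamma_1+\Gamma_2=m^3E\varepsilon^4\,(1+o(1)).
$$
Apply Theorem 3.2(i) with $v_i=1$, noting that $m/\sqrt{2d}\to1$ and $m^2/n\to2\kappa_0$. ∎
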